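# The Cost of Removing the Parameter from the Bordered Eigenvalue Formulation of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem in $n$ variables can be solved by adjusting one entry $\alpha$ of a symmetric bordered matrix of order $n+1$. This paper asks how large the matrix must be if nothing is adjusted. The matrix is required to be symmetric and linear in the data, and its smallest eigenvalue must approximate the optimal value from above to relative tolerance $\sigma$ for all data. For each fixed $\sigma\in(0,1)$ the least possible order is $\Theta(n^d)$. The integer $d$ is determined exactly and is asymptotic to $\pi/\sqrt\sigma$ as $\sigma\to0$. The bordered matrix with $\alpha=0$ has tolerance $1/2$, and any fixed improvement requires order $\Omega(n^2)$. If only affine dependence on the Hessian and a normwise error $\epsilon$ are required, the exponent of $n$ is still $\Omega(\epsilon^{-1/4})$.

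## 1 Introduction

After a scaling of the variables, the *trust-region subproblem* takes the form

$$\min\ q(x)\equiv x^TAx+2g^Tx\quad\text{subject to }\|x\|\le1, \tag{1.1}$$

with $A$ real and symmetric of order $n$. Its optimal value $q_*=q_*(A,g)$ is never positive. In what follows $\|\cdot\|$ is the 2-norm, $\lambda_1$ denotes the smallest eigenvalue, and $\preceq$ is the semidefinite order.

When $g=0$ this is a symmetric eigenvalue problem. Sorensen [18] showed how to treat general $g$ with the Lanczos method by means of the bordered matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

The duality theory of Rendl and Wolkowicz [16] expresses the connection as

$$q_*=\max_\alpha\ \big[\,2\min\{\lambda_1(B_\alpha),0\}-\alpha\,\big]. \tag{1.2}$$

The correct $\alpha$ is not known in advance, so these methods solve a sequence of eigenvalue problems, as does the method of [9]. The iteration can be avoided with a single eigenvalue problem of order $2n$ [2], [6], but that problem is no longer symmetric definite.

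It is natural to ask whether the parameter can instead be removed by enlarging the border. One would like a symmetric matrix, linear in $(A,g)$ just as $B_0$ is, whose smallest eigenvalue gives $q_*$ to the one or two digits that applications need.

This paper determines the order of the smallest such matrix. There are explicit numbers

$$\sigma_0=1,\quad\sigma_1=\tfrac12,\quad\sigma_2=.295\ldots,\quad\ldots,\qquad\sigma_d\sim\pi^2/d^2,$$

with the following property. For a relative tolerance $\sigma$ in the sense of (2.1) below, with $\sigma_d\le\sigma<\sigma_{d-1}$, order $\binom{n+d}{d}$ is sufficient and order $c(\sigma)n^d$ is necessary, where $c(\sigma)>0$. The lower bound assumes no sparsity, invariance or other structure.

The closest earlier work concerns eigenvalue bounds for polynomial optimization. The upper bounds of Lasserre [11] use matrices of order $\binom{n+d}{d}$ and have error $O(1/d^2)$ on the ball [17]. Lower bounds with error $O(1/d)$ for forms on the sphere are given in [13], and the construction is extended to other sets in [15]. These results apply to general polynomials, but the rates are for fixed dimension. In [5] it is shown that the particular hierarchy of [13] cannot converge faster than $1/d^2$ in general. For problem (1.1), the rate obtained here is independent of $n$, and its optimality is proved against all linear constructions.

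Size bounds for arbitrary linear matrix inequalities describing the Euclidean ball appear in [10], [12], and these are linear in $n$. Lower bounds that allow auxiliary variables cannot yield the present result, because (1.2) is a semidefinite program of order $n+2$.

## 2 Formulations Without a Parameter

A *formulation of order $N$ and tolerance $\sigma$* is a linear map $L$ from pairs $(A,g)$ to real symmetric matrices of order $N$ such that

$$q_*\ \le\ \lambda_1(L(A,g))\ \le\ (1-\sigma)\,q_*\qquad\text{for all }A,g. \tag{2.1}$$

This is the measure of accuracy used in the stopping rules of [14] and [18, Lemma 5.2]. For $0<\sigma<1$, let $N(n,\sigma)$ be the least order of such a formulation.

Several variants reduce to this definition. A two-sided relative error $\epsilon<1$ becomes a tolerance $2\epsilon/(1+\epsilon)$ when $L$ is divided by $1+\epsilon$. A constant term in $L$ may be dropped, as is seen by replacing $(A,g)$ with $(tA,tg)$ and letting $t\to\infty$. A fixed positive definite mass matrix is removed by a congruence. Taking the least eigenvalue of several matrices amounts to making $L$ block diagonal.

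The critical tolerances come from a tridiagonal problem. For $d\ge0$ and $c=(c_0,\dots,c_d)$, put

$$\mu_d(a)=\max_{\|c\|=1}\sum_{j=1}^d(2c_{j-1}c_j-ac_j^2),\qquad \sigma_d=\max_{0\le a\le1}\left[1-\frac{\mu_d(a)}{2-a}\right]. \tag{2.2}$$

Note that $\mu_d\ge0$, $\mu_0=0$ and $\sigma_0=1$.

**Lemma 2.1** *The sequence $\sigma_d$ is strictly decreasing, $\sigma_1=\frac12$, and $d^2\sigma_d\to\pi^2$. For $d\ge1$,*

$$1-\cos\frac{\pi}{d+2}\ \le\ \sigma_d\ \le\ \frac{\pi^2}{(d+2)^2}. \tag{2.3}$$

**Proof:** The number $\mu_d(a)+a$ is the largest eigenvalue of the tridiagonal matrix of order $d+1$ with diagonal $(a,0,\dots,0)$ and off-diagonal entries one. Strict interlacing gives $\mu_d>\mu_{d-1}$, and hence $\sigma_d<\sigma_{d-1}$.

Let $\pi/(2d+3)\le\omega\le\pi/(d+2)$ and put

$$a(\omega)=\frac{\sin(d+2)\omega}{\sin(d+1)\omega}.$$

For $a=a(\omega)$, the vector $c_j=\sin(d+1-j)\omega$ is an eigenvector with eigenvalue $2\cos\omega$. It is positive, so this eigenvalue is the largest. The largest eigenvalue increases with $a$, so $a(\omega)$ is decreasing, and it runs from $1$ to $0$. Thus

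$$\sigma_d=\max\left\{\frac{2-2\cos\omega}{2-a(\omega)}\ :\ \frac{\pi}{2d+3}\le\omega\le\frac{\pi}{d+2}\right\}. \tag{2.4}$$

The right endpoint gives the lower bound in (2.3). The upper bound holds because the denominator is at least one and the numerator is at most $\omega^2$.

For fixed $r>0$ and $\omega=\pi/(d+2+r)$, one has $a(\omega)=\sin r\omega/\sin(r+1)\omega\to r/(r+1)$ as $d\to\infty$. Hence $\liminf d^2\sigma_d\ge\pi^2(r+1)/(r+2)$ for every $r$, which proves the limit. Finally, when $d=1$ and $z=2\cos\omega$, one has $a=z-1/z$ and

$$\frac{\mu_1(a)}{2-a}=\frac1{2-(z-1)^2}\ge\frac12,$$

with equality at $a=0$. □

## 3 Enlarging the Border

Fix $d\ge1$. Consider a space with orthonormal basis $e_\beta$, indexed by the vectors $\beta$ of $n$ nonnegative integers with $|\beta|\equiv\sum_i\beta_i\le d$. Its dimension is $\binom{n+d}{d}$. Let $\beta-1_i$ denote $\beta$ with its $i$th entry reduced by one, and define

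$$S_ie_\beta=\sqrt{\beta_i/|\beta|}\ e_{\beta-1_i}\quad\text{if }\beta_i>0,\qquad S_ie_\beta=0\quad\text{otherwise}.$$

These matrices are truncations of the backward shifts studied by Arveson [3]. Each $S_i^TS_i$ is diagonal, and

$$\sum_iS_i^TS_i=I-e_0e_0^T. \tag{3.1}$$

The enlarged matrix is obtained by substituting $S_i$ for $x_i$ in $q$:

$$L_d(A,g)=\sum_{i,j}a_{ij}S_i^TS_j+\sum_ig_i(S_i+S_i^T).$$

It is block tridiagonal when the basis is ordered by $|\beta|$. Moreover $L_1=B_0$, and each $L_{d+1}$ is a bordering of $L_d$.

The first lemma gives the left inequality in (2.1) and shows how to recover a step from an eigenvector. The device is the hard-case correction $p+\tau z$ of [14]; see also [19].

**Lemma 3.1** *From any unit vector $v$ one can construct $x$ with $\|x\|\le1$ and $q(x)\le v^TL_d(A,g)v$.*

**Proof:** Put $p_i=v^TS_iv$, and let $F$ have columns $S_iv-p_iv$. These columns are orthogonal to $v$, so $(S_iv)^T(S_jv)=p_ip_j+(F^TF)_{ij}$. With $\eta=\operatorname{tr}(F^TF)$, this identity and (3.1) give

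$$v^TL_dv=q(p)+\operatorname{tr}(FAF^T),\qquad\|p\|^2+\eta\le1.$$

If $\eta=0$, take $x=p$. Otherwise, among the nonzero rows of $F$ choose one whose Rayleigh quotient for $A$ is least, and normalize it to a unit vector $z$. Then $\eta\,z^TAz\le\operatorname{tr}(FAF^T)$.

The equation $\tau^2+2\tau p^Tz=\eta$ has one positive and one negative root, and both give $\|p+\tau z\|^2=\|p\|^2+\eta\le1$. Weight the roots so that the mean of $\tau$ is zero. The mean of $\tau^2$ is then $\eta$, so the mean of $q(p+\tau z)$ is $q(p)+\eta z^TAz\le v^TL_dv$. The better of the two points is the required $x$. □

**Lemma 3.2** *For all $A$ and $g$, $\ \lambda_1(L_d(A,g))\le(1-\sigma_d)q_*$.*

**Proof:** If $q_*=0$, use $e_0^TL_de_0=0$. Otherwise, let $u$ be the unit vector in the direction of a solution $x_*$, and put $a=u^TAu$ and $\gamma=-g^Tu$. Since $q(-x_*)\ge q(x_*)$, one has $\gamma\ge0$. Also $q_*=\min_{0\le t\le1}(at^2-2\gamma t)$.

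By the multinomial theorem the vectors

$$u^{[j]}=\sum_{|\beta|=j}\sqrt{j!/\beta!}\ u^\beta e_\beta,\qquad0\le j\le d,$$

are orthonormal. They satisfy $S_iu^{[j]}=u_iu^{[j-1]}$ for $j\ge1$ and $S_iu^{[0]}=0$. For $v=\sum_jc_ju^{[j]}$ it follows that

$$v^TL_dv=\sum_{j=1}^d(ac_j^2-2\gamma c_{j-1}c_j),\qquad\|v\|=\|c\|.$$

Suppose first that $a<0$, so $q_*=a-2\gamma$. Put $\omega=\pi/(d+2)$ and $c_j=\sqrt{2/(d+2)}\,\sin(j+1)\omega$. Then $\|c\|=1$, $\sum c_{j-1}c_j=\cos\omega$, and

$$c_0^2=\frac{2(1+\cos\omega)}{d+2}(1-\cos\omega)\le1-\cos\omega.$$

Here the fraction equals one for $d=1$ and is less than one for $d\ge2$. Therefore $v^TL_dv\le q_*\cos\omega$, and (2.3) gives the result.

If $a\ge0$ then $\gamma>0$, and the data may be scaled so that $\gamma=1$. When $a\le1$, one has $q_*=a-2$ and the result is the definition (2.2).

When $a>1$, put $t=1/a$, so that $q_*=-t$. Take $c_j=(d+1-j)t^j$, with $c_{d+1}=0$. Then

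$$v^TL_dv+t\|v\|^2=a\sum_{j=0}^d(c_{j+1}-tc_j)^2=t\sum_{j=0}^dt^{2j}.$$

Both $t^{2j}$ and $(d+1-j)^2$ decrease with $j$, so Chebyshev's sum inequality gives $\|v\|^2\ge\frac16(d+2)(2d+3)\sum t^{2j}$. The relative error of the Rayleigh quotient is therefore at most

$$\frac{6}{(d+2)(2d+3)}\le\frac{9}{2(d+2)^2}\le1-\cos\frac{\pi}{d+2}\le\sigma_d.$$

The middle inequality uses $\sin y\ge3y/\pi$ on $[0,\pi/6]$. □

Thus $L_d$ has tolerance $\sigma_d$ in every dimension. Any eigenvector for its smallest eigenvalue yields a feasible $x$ with $q(x)\le(1-\sigma_d)q_*$, and the hard case needs no separate treatment.

## 4 The Cost of Removing Alpha

It will now be shown that the exponent $d$ cannot be improved. Every formulation contains matrices that behave like the $S_i$. If its order is small, some combination of these is nearly nilpotent, and a nearly nilpotent contraction cannot do much better than a truncated shift.

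The following factorization theorem will be used [7, Chapter 12]. If $X$ and $Y$ are Hermitian and $t^2I-2tX+Y\succeq0$ for all real $t$, then this polynomial equals $(tI-Z)^*(tI-Z)$ for some complex square matrix $Z$. When $X$ and $Y$ are real, write $Z=R+\mathrm{i}R'$ with $R,R'$ real. Comparing real parts of the coefficients gives

$$R+R^T=2X,\qquad R^TR=Y-R'^TR'\preceq Y. \tag{4.1}$$

**Lemma 4.1** *Let $L$ be a formulation. There are real matrices $R_1,\dots,R_n$ with $\sum R_i^TR_i\preceq I$ such that, for every unit vector $u$ and every $a\ge0$, the matrix $R(u)=\sum u_iR_i$ satisfies $\|R(u)\|\le1$ and*

$$L(aI,-u)\succeq aR(u)^TR(u)-R(u)-R(u)^T. \tag{4.2}$$

**Proof:** Put $Y_i=L(e_ie_i^T,0)$ and $2X_i=L(0,e_i)$. For the data $(e_ie_i^T,-te_i)$ the objective is $(x_i-t)^2-t^2$. Hence (2.1) gives $t^2I-2tX_i+Y_i\succeq0$ for all real $t$. Let $R_i$ be the matrix provided by (4.1).

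The data $(-I,0)$ give $\sum Y_i\preceq I$. By the Cauchy-Schwarz inequality,

$$R(u)^TR(u)\preceq\sum R_i^TR_i\preceq\sum Y_i\preceq I.$$

Since $L(aI,-u)=a\sum Y_i-R(u)-R(u)^T$, the result follows. □

For a word $w=(i_1,\dots,i_k)$ write $R_w=R_{i_1}\cdots R_{i_k}$. For an index set $J$, let $D_k(J)$ be the set of words in $J^k$ with no repeated letter. If $|J|=m$, at most $\binom k2m^{k-1}$ words of $J^k$ lie outside $D_k(J)$.

**Lemma 4.2** *Let $R_1,\dots,R_n$ have order at most $N$ and satisfy $\sum R_i^TR_i\preceq\kappa I$. If $1\le k\le m\le n$, there is a set $J$ of $m$ indices with*

$$\sum_{w\in D_k(J)}\|R_w\|^2\le N(\kappa m/n)^k.$$

**Proof:** By induction, the sum of $R_w^TR_w$ over all words of length $k$ is at most $\kappa^kI$. Taking the trace gives $\sum_w\|R_w\|^2\le N\kappa^k$. A uniformly random set of $m$ indices contains $k$ prescribed distinct letters with probability at most $(m/n)^k$. The stated bound therefore holds on average. □

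The next lemma adapts the dilation argument of Haagerup and de la Harpe [8], who treated $a=0$ and $R^{d+1}=0$. Nearly nilpotent contractions are considered in [4].

**Lemma 4.3** *If $\|R\|\le1$, $a\ge0$ and $d\ge0$, then*

$$R+R^T-aR^TR\preceq\big(\mu_d(a)+2\|R^{d+1}\|\big)I.$$

**Proof:** For a unit vector $v$ put $v_j=(I-R^TR)^{1/2}R^jv$. The following sums telescope:

$$\sum_{j=0}^d\|v_j\|^2=1-\|R^{d+1}v\|^2,\qquad\sum_{j=1}^d\|v_j\|^2=\|Rv\|^2-\|R^{d+1}v\|^2,$$

$$\sum_{j=1}^dv_{j-1}^Tv_j=v^TRv-(R^dv)^TR^{d+1}v.$$

With $c_j=\|v_j\|$ it follows that $\|c\|\le1$ and

$$2v^TRv-a\|Rv\|^2\le\sum_{j=1}^d(2c_{j-1}c_j-ac_j^2)+2\|R^{d+1}\|.$$

The sum is at most $\mu_d(a)\|c\|^2\le\mu_d(a)$. □

These lemmas and the construction of Section 3 lead to the main result.

**Theorem 4.4** *Let $d\ge1$ and $\sigma_d\le\sigma<\sigma_{d-1}$, and put $\tau=\sigma_{d-1}-\sigma$. For every $n$,*

$$\frac{\tau^2}{16}\left(\frac{\tau^2n}{9d^2}\right)^d\ \le\ N(n,\sigma)\ \le\ \binom{n+d}{d}.$$

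*In particular, $N(n,\sigma)=\Theta(n^d)$ for fixed $\sigma$, and $d\sim\pi/\sqrt\sigma$ as $\sigma\to0$.*

**Proof:** Lemmas 3.1 and 3.2 give the upper bound, and Lemma 2.1 gives the behavior of $d$.

Put $m=\lceil8d^2/\tau^2\rceil$, so that $d\le m\le9d^2/\tau^2$. The lower bound is trivial if $n<m$. Otherwise, let $L$ be a formulation of order $N$ and tolerance $\sigma$. Take the $R_i$ from Lemma 4.1, and take $J$ from Lemma 4.2 with $k=d$ and $\kappa=1$. Put $u=m^{-1/2}\sum_{i\in J}e_i$ and $R=R(u)$. Then

$$R^d=m^{-d/2}\sum_{w\in J^d}R_w.$$

Apply this to a unit vector $v$, and use the Cauchy-Schwarz inequality separately on $D_d(J)$ and on the remaining words. Since $\sum_w\|R_wv\|^2\le1$,

$$\|R^d\|\le\sqrt{N(m/n)^d}+\sqrt{\tbinom d2/m}\le\sqrt{N(m/n)^d}+\frac\tau4. \tag{4.3}$$

Now let $a\in[0,1]$ attain the maximum that defines $\sigma_{d-1}$. The data $(aI,-u)$ have $q_*=a-2$. By (2.1), (4.2) and Lemma 4.3,

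$$(1-\sigma)(2-a)\le\mu_{d-1}(a)+2\|R^d\|=(1-\sigma_{d-1})(2-a)+2\|R^d\|.$$

Thus $\|R^d\|\ge\tau/2$. Comparison with (4.3) gives $N\ge(\tau^2/16)(n/m)^d$. □

The lower bound just proved is informative only when $n$ is large compared with a power of $1/\tau$. The next estimate gives up the exact exponent, but it determines $\log N(n,\sigma)$ up to absolute constants uniformly in both arguments.

**Theorem 4.5** *Let $n\ge2$, $0<\sigma\le10^{-3}$ and $h=\lceil\sigma^{-1/2}\rceil$. Then*

$$\frac14\binom{n+h}{h}^{1/16}\le N(n,\sigma)\le\binom{n+h}{h}^4.$$

**Proof:** The function $f(n,h)=\log\binom{n+h}{h}=\sum_{j=1}^h\log(1+n/j)$ is symmetric, and it is increasing and subadditive in each argument. By (2.3), $\sigma_{4h}\le\sigma$. The upper bound follows from $f(n,4h)\le4f(n,h)$.

For the lower bound, let $k$ be the largest even integer not exceeding $(8\sigma)^{-1/2}$. The restriction on $\sigma$ ensures $k\ge h/4$. For each unit vector $u$, (2.1) and (4.2) with $a=0$ provide a unit vector $v$ with $v^TR(u)v\ge1-\sigma$. Hence $\|R(u)v-v\|\le\sqrt{2\sigma}$ and

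$$\|R(u)^k\|\ge1-k\sqrt{2\sigma}\ge\tfrac12.$$

Let $u$ be uniformly distributed on the sphere and put $\Gamma=\mathbb E\,u^{\otimes k}(u^{\otimes k})^T$. Each entry of $R(u)^k$ is the inner product of $u^{\otimes k}$ with the vector formed from the corresponding entries of the $R_w$. In terms of the Frobenius norm, therefore,

$$\tfrac14\le\mathbb E\|R(u)^k\|_F^2\le\|\Gamma\|\sum_w\|R_w\|_F^2\le\|\Gamma\|N.$$

The nonzero eigenvalues of $\Gamma$ are those of the integral operator on the sphere with kernel $(u^Tu')^k$. This kernel is nonnegative and all its row integrals equal $\mathbb E\,u_1^k$. Thus

$$\|\Gamma\|\le\mathbb E\,u_1^k=\prod_{j=0,2,\dots,k-2}\frac{1+j}{n+j}\le\binom{n+k-1}{k}^{-1/2},$$

where the last step holds because $(1+j)/(n+j)$ increases with $j$. Finally, $f(n,h)\le f(2(n-1),4k)\le8f(n-1,k)$. □

In particular, tolerance $1/n^2$ requires a matrix whose order is exponential in $n$. The repeated use of a vector that is almost invariant under a shift, here and in the next section, was suggested by the catalytic coherence of [1].

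## 5 The Case of a Fixed Gradient

Definition (2.1) may seem too demanding in two respects. Relative accuracy is a severe requirement when $q_*$ is small. Also, $g$ is available explicitly in practice, so the matrix could depend on it in any way. Both requirements are dropped in this section. The exponent of $n$ still tends to infinity with the accuracy, although the bound obtained does not match the construction.

Fix $g\ne0$ and $0<\epsilon<1$. Let $M$ be an *affine* map from symmetric matrices of order $n\ge2$ to real symmetric matrices of order $N$, and suppose

$$|\lambda_1(M(A))-q_*(A,g)|\le\epsilon(\|A\|+\|g\|)\qquad\text{for all }A. \tag{5.1}$$

Number the coordinates $0,\dots,n-1$. After a rotation and a scaling, $g=-e_0$. Put

$$s=\epsilon^{1/4},\qquad k=\lfloor1/(100s)\rfloor,\qquad m=k^2.$$

**Lemma 5.1** *Assume $k\ge1$ and $m\le n-1$. There are matrices $R_i$ and symmetric matrices $C_i$, $1\le i\le n-1$, of a common order at most $N$, with*

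$$R_i^TR_i\preceq C_i+3\epsilon I,\qquad\sum_iC_i^2\preceq9I.$$

*Moreover, for every set $J$ of $m$ of these indices there is a unit vector $z$ such that*

$$\sum_{i\in J}R_i^TR_i\preceq(1+7s)I,\qquad\sum_{i\in J}\|R_iz-m^{-1/2}z\|^2\le49s^2. \tag{5.2}$$

**Proof:** Note that $s\le.01$ and $m\epsilon\le10^{-4}s^2$. Let $Z(A)=M(A)-M(0)$. Replacing $A$ with $tA$ in (5.1) and letting $t\to\infty$ gives $\lambda_1(Z(A))\ge\min\{\lambda_1(A),0\}-\epsilon\|A\|$. Hence

$$\|Z(A)\|\le(1+\epsilon)\|A\|,\qquad\text{and}\qquad Z(A)\succeq-\epsilon\|A\|I\ \text{ if }A\succeq0. \tag{5.3}$$

Write $E_i=e_ie_i^T$. For $1\le a\le2$ one has $q_*(aE_0,g)=-1/a$, so $M(aE_0)\succeq-(1/a+3\epsilon)I$. The choices $a=\sqrt2$ and $a=\sqrt2+s$ give

$$H\equiv M(\sqrt2E_0)+\Big(\frac1{\sqrt2}+3\epsilon\Big)I\succeq0,\qquad H+sZ(E_0)\succeq\frac{s}{2+\sqrt2s}I\succeq\frac{s(1-s)}2I.$$

By (5.1), $\lambda_1(H)\le6\epsilon<s^2$. Let the columns of $V$ be an orthonormal basis for the invariant subspace of $H$ belonging to eigenvalues at most $s^2$. Then

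$$G\equiv V^TZ(E_0)V+\epsilon I\succeq\frac{1-3s}2I.$$

Put $W=VG^{-1/2}$, so that $W^TW=G^{-1}\preceq2.1I$, and define

$$C_i=W^TZ(E_i)W,\qquad Y_i=C_i+\epsilon G^{-1},\qquad2X_i=W^TZ(e_0e_i^T+e_ie_0^T)W.$$

With $P_i(t)=(te_0-e_i)(te_0-e_i)^T$, (5.3) gives

$$t^2I-2tX_i+Y_i=W^T\big[Z(P_i(t))+\epsilon(1+t^2)I\big]W\succeq0. \tag{5.4}$$

Let $R_i$ be given by (4.1). Then $R_i^TR_i\preceq Y_i\preceq C_i+3\epsilon I$. By (5.3), $\|\sum\pm C_i\|\le3$ for every choice of signs. Averaging the square over the signs gives $\sum C_i^2\preceq9I$. The first part of (5.2) follows from

$$I+\sum_{i\in J}Y_i=W^T\Big[Z\Big(E_0+\sum_{i\in J}E_i\Big)+(m+1)\epsilon I\Big]W\preceq\frac{2(1+s^2)}{1-3s}I\preceq(2+7s)I.$$

For the second part put $Q=\sum_{i\in J}P_i(m^{-1/2})$. This matrix is positive semidefinite, has norm $2$, and annihilates the unit vector $(e_0+m^{-1/2}\sum_{i\in J}e_i)/\sqrt2$. Consequently $q_*(\sqrt2E_0+Q,g)=-1/\sqrt2$.

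The matrix $K=Z(Q)+2\epsilon I$ satisfies $0\preceq K\preceq(2+4\epsilon)I$. Applying (5.1) to $\sqrt2E_0+Q$ gives a unit vector $v$ with

$$v^THv+v^TKv\le10\epsilon=10s^4.$$

Its projection $\bar v=VV^Tv$ therefore satisfies $\|v-\bar v\|^2\le10s^2$, and

$$\|K^{1/2}\bar v\|\le\sqrt{10}\,s^2+\sqrt{10(2+4\epsilon)}\,s\le4.6s.$$

Let $z=G^{1/2}V^Tv$. Then $Wz=\bar v$ and $\|z\|^2\ge\frac12(1-3s)(1-10s^2)\ge.48$. By (4.1) and (5.4),

$$\sum_{i\in J}\|R_iz-m^{-1/2}z\|^2\le\bar v^T[Z(Q)+(m+1)\epsilon I]\bar v\le\bar v^TK\bar v+m\epsilon\le22s^2.$$

Normalizing $z$ completes the proof. □

Lemma 4.2 cannot be applied directly, because the terms $3\epsilon I$ accumulate over the $n-1$ indices. A truncation removes them.

**Theorem 5.2** *If an affine map $M$ of order $N$ satisfies (5.1) for one vector $g\ne0$, then*

$$N\ge\tfrac13\big[\epsilon^{3/2}(n-1)\big]^k,\qquad k=\lfloor\epsilon^{-1/4}/100\rfloor.$$

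**Proof:** The bound is trivial if $k=0$ or $n-1<m$, so Lemma 5.1 may be used. Let $\Pi_i$ be the spectral projector of $C_i$ for the eigenvalues greater than $\epsilon$, and put $\tilde R_i=R_i\Pi_i$. Then

$$\|R_i-\tilde R_i\|^2\le4\epsilon,\qquad\tilde R_i^T\tilde R_i\preceq\Pi_i(C_i+3\epsilon I)\Pi_i\preceq\frac4\epsilon C_i^2.$$

Thus Lemma 4.2 applies to the $n-1$ matrices $\tilde R_i$ with $\kappa=36/\epsilon$. Let $J$ be the set it provides, and let $z$ be the corresponding vector in (5.2).

The truncation changes the block column $(R_i)_{i\in J}$ by at most $2\sqrt{m\epsilon}\le s/50$ in norm. Hence the block column $(\tilde R_i)_{i\in J}$ has norm at most $1+4s$. Put

$$r_j=\Big(\sum_{w\in J^j}\|\tilde R_wz-m^{-j/2}z\|^2\Big)^{1/2}.$$

Then $r_1\le8s$, and the identity

$$\tilde R_i\tilde R_wz-m^{-(j+1)/2}z=\tilde R_i(\tilde R_wz-m^{-j/2}z)+m^{-j/2}(\tilde R_iz-m^{-1/2}z)$$

gives $r_{j+1}\le(1+4s)r_j+r_1$. Therefore $r_k\le8ks\,e^{4ks}<.1$.

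Since $m=k^2$, at least half the words of $J^k$ belong to $D_k(J)$. The triangle inequality now gives

$$\frac13<\Big(\frac1{\sqrt2}-.1\Big)^2\le\sum_{w\in D_k(J)}\|\tilde R_wz\|^2\le N\Big(\frac{36m}{\epsilon(n-1)}\Big)^k.$$

The result follows because $36m\le\epsilon^{-1/2}$. □

## 6 Numerical Values and Conclusions

Table 1 lists rounded values of the one-variable maximum (2.4). They are not used in any proof.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 23 | 24 |
|---|---|---|---|---|---|---|---|---|
| $\sigma_d$ | .500 | .295 | .196 | .140 | .105 | .082 | .0102 | .0095 |

Table 1: The least fixed tolerance attainable with order $O(n^d)$

The first column shows that $B_0$, the matrix at the starting value $\alpha=0$ considered in [18], has an optimality property. One eigenvector of it yields half the optimal decrease, and no formulations of order $o(n^2)$ have a smaller fixed tolerance. The later columns show how much the parameter accomplishes. Without it, tolerance $.1$ requires order $\Theta(n^6)$, and the tolerance $.01$ cited in [18] as typical of applications requires order $\Theta(n^{24})$. With it, order $n+1$ gives the exact value.

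These lower bounds concern symmetric matrices whose smallest eigenvalue is itself the estimate of $q_*$. They do not apply to matrices that depend nonlinearly on $A$, or to algorithms that obtain a better estimate by further work on an eigenvector.

One gap remains. Since $|q_*|\le2(\|A\|+\|g\|)$, the matrices $L_d$ meet the weaker requirement (5.1) with an exponent $O(\epsilon^{-1/2})$, whereas Theorem 5.2 gives only $\Omega(\epsilon^{-1/4})$. The correct growth of the exponent under that requirement has not been determined here.

## References

[1] J. Åberg, Catalytic coherence, *Phys. Rev. Lett.* 113, 150402, (2014).

[2] S. Adachi, S. Iwata, Y. Nakatsukasa and A. Takeda, Solving the trust-region subproblem by a generalized eigenvalue problem, *SIAM J. Optim.* 27, 269–291, (2017).

[3] W. Arveson, Subalgebras of C\*-algebras III: multivariable operator theory, *Acta Math.* 181, 159–228, (1998).

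[4] C. Badea and G. Cassier, Constrained von Neumann inequalities, *Adv. Math.* 166, 260–297, (2002).

[5] A. Taveira Blomenhofer and M. Laurent, Moment-SOS and spectral hierarchies for polynomial optimization on the sphere and quantum de Finetti theorems, arXiv:2412.13191, (2024).

[6] W. Gander, G. H. Golub and U. von Matt, A constrained eigenvalue problem, *Linear Algebra Appl.* 114/115, 815–839, (1989).

[7] I. Gohberg, P. Lancaster and L. Rodman, *Matrix Polynomials*, Academic Press, New York, (1982).

[8] U. Haagerup and P. de la Harpe, The numerical radius of a nilpotent operator on a Hilbert space, *Proc. Amer. Math. Soc.* 115, 371–379, (1992).

[9] E. Hazan and T. Koren, A linear-time algorithm for trust region problems, *Math. Programming* 158, 363–381, (2016).

[10] M. Kummer, Two results on the size of spectrahedral descriptions, *SIAM J. Optim.* 26, 589–601, (2016).

[11] J. B. Lasserre, A new look at nonnegativity on closed sets and polynomial optimization, *SIAM J. Optim.* 21, 864–885, (2011).

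[12] G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089, (2026).

[13] B. Lovitz and N. Johnston, A hierarchy of eigencomputations for polynomial optimization on the sphere, arXiv:2310.17827, (2023).

[14] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Stat. Comput.* 4, 553–572, (1983).

[15] E. Moreno and V. Chandrasekaran, Spectral methods for polynomial optimization, arXiv:2507.16272, (2025).

[16] F. Rendl and H. Wolkowicz, A semidefinite framework for trust region subproblems with applications to large scale minimization, *Math. Programming* 77, 273–299, (1997).

[17] L. Slot and M. Laurent, Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets, *Math. Programming* 193, 831–871, (2022).

[18] D. C. Sorensen, Minimization of a large-scale quadratic function subject to a spherical constraint, *SIAM J. Optim.* 7, 141–161, (1997).

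[19] J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28, 246–267, (2003).
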